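# When Turbo Compressed Sensing with a Partial DFT Matrix Follows State Evolution at All Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the turbo compressed sensing algorithm of Ma, Yuan and Ping with no limit on the number of iterations. The signal is Bernoulli-Gaussian, the noise variance is positive, and a fixed fraction of the rows of the $N$-point discrete Fourier transform (DFT) is selected at random. Let $\rho$ be the slope of state evolution at its limit, and let $\mu$ be the gain of the algorithm's own variance update. If $\rho<1$ and $|\mu|<1$, then with high probability the algorithm converges geometrically and state evolution is accurate uniformly over all iterations. If $\rho<1<|\mu|$ and a nondegeneracy condition holds, the error exceeds its prediction by a constant within $O(\log N)$ iterations. Both cases occur. Scheduling the variances in advance removes the condition on $\mu$.

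**Index Terms**—Compressed sensing, partial DFT matrix, state evolution, convergence, expectation propagation.

## I. Introduction

Ma, Yuan and Ping [1] introduced a turbo algorithm for partial DFT sensing matrices, to be iterated until it converges. They derived its state evolution from three Gaussian assumptions, matched the fixed point equation with the replica prediction of [2], and asked for a rigorous justification.

The algorithm later developed into orthogonal and vector approximate message passing (AMP) [3], [4]. State evolution was proved for Haar matrices in [4], [5]. Universality results cover Hadamard, cosine and related transforms [6]–[9]. All of these fix the number of iterations before letting $N\to\infty$, so they do not say whether the algorithm converges on a given instance. Growing horizons have been treated in [10], [11], and convergence at fixed $N$ for a synchronization problem in [12]. Those arguments use Gaussian or rotationally invariant matrices. A partial DFT matrix has at most $N$ random bits and no such invariance.

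In this paper, we analyze the original algorithm on the partial DFT matrix for all iterations, with positive noise. The answer depends on a scalar $\mu$ that state evolution does not see. We prove convergence and uniform accuracy when the limit of state evolution is strictly stable and $|\mu|<1$. We prove failure when $|\mu|>1$, under a nondegeneracy condition.

The main difficulty is that one unstable direction among $2N$ is invisible for a fixed number of iterations but decisive after $O(\log N)$. Moreover, the Jacobian depends on the selected rows through the whole trajectory. We exclude such directions by studying the Jacobian as an operator on random vectors.

Several ideas come from earlier work. Stability against a variance mismatch was examined heuristically for i.i.d. matrices in [13], which reported that direction to be stable. The condition $\rho<1$ is the microscopic stability condition of [14]. The projection property in Lemma 1 is from [3], and the nested covariances behind (15) appear in [15]. Our operator splitting is modeled on Haagerup's inequality [16], and our use of Stein's method is in the spirit of [17].

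## II. Problem Description

Consider
$$y=F_{\rm partial}\,x+n,\qquad n\sim\mathcal{CN}(0,\sigma^2I).\tag{1}$$
Here $F_{\rm partial}$ contains $M=\lfloor\delta N\rfloor$ uniformly selected rows of the unitary DFT matrix $F$. The entries of $x$ are independent. Each is $\mathcal{CN}(0,1/\lambda)$ with probability $\lambda$ and zero otherwise. The parameters $\lambda,\delta\in(0,1)$ and $\sigma>0$ are fixed. All estimates are locally uniform in $\delta$, so we identify $\delta$ with $M/N$. Put $\kappa=1/\delta-1$.

We identify $\mathbb C$ with $\mathbb R^2$, and take Jacobians and transposes over the reals. We write $v\cdot v'=\operatorname{Re}v^{\rm H}v'$, $\hat v=Fv$, and $\langle v\rangle=N^{-1}\sum_jv_j$.

### A. The Turbo Algorithm

For a scalar observation $r$ with noise variance $a$, let $g_a(r)$ and $a\nu_a(r)$ be the posterior mean and variance. Explicitly,
$$g_a=\gamma\pi r,\quad \nu_a=\gamma\pi+\gamma^2\pi(1-\pi)\frac{|r|^2}a,\quad \frac{\pi}{1-\pi}=\frac{\lambda(1-\gamma)}{1-\lambda}e^{\gamma|r|^2/a},\tag{2}$$
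where $\gamma=1/(1+\lambda a)$. The Jacobian $g_a'$ is symmetric and has trace $2\nu_a$. It is bounded together with its derivatives, locally uniformly in $a$.

Start from $x_A^0=0$ and $a_0=\sigma^2/\delta+\kappa$. After the transforms between its two modules are cancelled, the algorithm of [1] reads
$$\begin{aligned}
r^t&=x_A^t+\delta^{-1}F_{\rm partial}^{\rm H}(y-F_{\rm partial}x_A^t),\\
x^t&=g_{a_t}(r^t),\qquad \alpha_t=\langle\nu_{a_t}(r^t)\rangle,\qquad x_A^{t+1}=c_t(x^t-\alpha_tr^t),
\end{aligned}\tag{3}$$
$$c_t=\frac1{1-\alpha_t},\qquad a_{t+1}=\frac{\sigma^2}\delta+\frac{\kappa a_t\alpha_t}{1-\alpha_t}.\tag{4}$$
The estimate is $x^t$. In the notation of [1], $r^t=x_B^{pri}$ and $a_t=v_B^{pri}$.

### B. An Equivalent Model

Extend $n$ to all frequencies with independent dummy noise, and put $s=x+F^{\rm H}n$. The $s_j$ are i.i.d. copies of a variable $S$ and are independent of the selected rows. Let $w_k=-\kappa$ if row $k$ is selected and $w_k=1$ otherwise. With $W=F^{\rm H}\operatorname{diag}(w)F$, the first line of (3) becomes
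$$r^t=s+W(x_A^t-s).$$

## III. State Evolution

### A. State Evolution

Let $\operatorname{mmse}(\tau)$ be the scalar minimum mean-square error at noise *variance* $\tau$. The state evolution of [1] is
$$\tau_0=a_0,\qquad \tau_{t+1}=\varphi(\tau_t),\qquad \varphi(\tau)=\frac{\sigma^2}\delta+\frac{\kappa\operatorname{mmse}(\tau)}{1-\operatorname{mmse}(\tau)/\tau}.$$

It assumes that $a_t$ is the true error variance. We drop this assumption, and also allow the data to be scaled by $\theta$. For $R=\theta S+H$ with an independent $H\sim\mathcal{CN}(0,b)$, define
$$A(b,a,\theta)=\mathrm E\,\nu_a(R),\qquad B(b,a,c,\theta)=\kappa\,\mathrm E\,|c(g_a(R)-AR)-\theta S|^2,$$
$$\Psi_\theta(b,a)=\Big(B\big(b,a,\tfrac1{1-A},\theta\big),\ \frac{\sigma^2}\delta+\frac{\kappa aA}{1-A}\Big).$$
A point is *matched* if $\theta=1$, $a=b+\sigma^2$ and $c=1/(1-A)$.

**Lemma 1.** We have $B(b,a,c,1)\ge\varphi(b+\sigma^2)-\sigma^2$, with equality at matched points. At such points, with $D=c(g_a'(R)-AI)$,
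$$\partial_aB=\partial_cB=0,\qquad \partial_bB=\varphi'(a)=\tfrac\kappa2\,\mathrm E\operatorname{tr}D^2.\tag{5}$$

*Proof.* Let $\tau=b+\sigma^2$. Call $f(R)$ divergence-free if it is orthogonal to $R-x$, or equivalently to $R-g_\tau(R)$. By Stein's identity, $c(g_a(R)-AR)$ is divergence-free, and every divergence-free function is orthogonal to $S-x$. Hence $B=\kappa(\sigma^2+\mathrm E|f-x|^2)$ for this $f$.

The projection of $x$ onto the divergence-free functions is $(g_\tau-\alpha R)/(1-\alpha)$, where $\alpha=\operatorname{mmse}(\tau)/\tau$. Its error is $\operatorname{mmse}(\tau)/(1-\alpha)$. This proves the inequality, and tangency gives the derivatives of $B$. The last equality follows from $\operatorname{mmse}'(\tau)=\frac12\mathrm E\operatorname{tr}(g_\tau')^2$. ∎

### B. Fixed Point of State Evolution

The map $\varphi$ is increasing, and $\tau_1\le\tau_0$ because zero is divergence-free. Thus $\tau_t$ decreases to a limit $\tau_\star$. Put $b_\star=\tau_\star-\sigma^2>0$.

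Along the matched orbit $(\tau_t-\sigma^2,\tau_t)$, the Jacobian of $\Psi_1$ is triangular by (5). Its limiting eigenvalues are
$$\rho=\varphi'(\tau_\star),\qquad \mu=\kappa\,\frac{\partial}{\partial a}\,\frac{aA(b_\star,a,1)}{1-A(b_\star,a,1)}\Big|_{a=\tau_\star}.$$
Always $\rho\le1$, with equality only at a tangency of $\varphi$ with the diagonal.

Let $(\dot b_t,\dot a_t)$ be the derivative at $\theta=1$ of the orbit of $\Psi_\theta$ from $(\kappa\theta^2(1+\sigma^2),\tau_0)$. When $\rho<1<|\mu|$, the sequence $\dot b_t$ is bounded and $\dot a_t$ solves an expanding linear recursion. It is then unbounded unless one convergent series vanishes.

**Theorem 1.** Suppose $\max(\sqrt\rho,|\mu|)<\beta_1<1$, and let $t_N=4\lceil(\log\log N)^2\rceil$. With probability tending to one, algorithm (3)–(4) is defined for all $t$, converges to a fixed point $(r^\infty,a_\infty)$, and satisfies
$$\sup_{t\ge0}\Big|\frac1N\|x^t-x\|^2-\operatorname{mmse}(\tau_t)\Big|=o(1),$$
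$$\sup_{t\ge t_N}\|r^t-r^\infty\|_\infty=o(1),\qquad \|r^t-r^\infty\|\le C\sqrt N\,\beta_1^{\,t-t_N}\quad(t\ge t_N).$$
If (4) is replaced by the schedule $a_t=\tau_t$, $c_t=(1-\operatorname{mmse}(\tau_t)/\tau_t)^{-1}$, the same holds whenever $\sqrt\rho<\beta_1<1$.

**Theorem 2.** Suppose $\rho<1<|\mu|$ and $(\dot a_t)$ is unbounded. For each $\epsilon>0$ there is $\Delta>0$ such that, with probability tending to one, algorithm (3)–(4) satisfies
$$\frac1N\|x^t-x\|^2\ge\operatorname{mmse}(\tau_t)+\Delta\quad\text{for some }t\le\Big(\frac12+\epsilon\Big)\frac{\log N}{\log|\mu|}.$$

Sections IV–VII contain the proofs. Section VIII gives parameters for each case.

## IV. Analysis of Short Runs

### A. Runs and Conventions

We first discard (4) and prescribe the *controls* $u_t=(a_t,c_t)$ and $\theta$. A *run* is the sequence
$$q^0=-\theta s,\quad h^t=Wq^t,\quad r^t=\theta s+h^t,\quad q^{t+1}=c_t(g_{a_t}(r^t)-\alpha_tr^t)-\theta s.$$
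Write $r^{t+1}=\Phi(r^t,u_t)$ and $b_t=\|h^t\|^2/N$. The Jacobian of $\Phi$ is $J_t=WK_t$, where
$$K_tv=D_tv-c_tr^t\,\frac{\nabla\nu_{a_t}(r^t)\cdot v}{N},\qquad D_t=c_t\operatorname{diag}\big(g'_{a_t}(r_j^t)-\alpha_tI\big).$$

At one fixed time $T$ we allow damping: $q^{T+1}$ is replaced by $(1-\omega)q^T+\omega q^{T+1}$, with a further control $\omega\in[0,1]$. This only introduces convex combinations into the formulas below.

Let $u_t^\circ\to u_\star$ be the schedule in Theorem 1. Controls are *admissible* if
$$|\theta-1|\le\varepsilon_0,\qquad |u_t-u_t^\circ|\le\varepsilon_0\ \ (t<T),\qquad |u_t-u_\star|\le\varepsilon_1\ \ (t\ge T).$$
The constants $T,\varepsilon_0,\varepsilon_1$ are chosen in Section VI. Put $\ell=\lceil(\log\log N)^2\rceil$. Sections IV and V concern *short* runs, meaning admissible runs of at most $5\ell$ steps.

*1) Randomness.* Until Section VII the $w_k$ are i.i.d., with mean zero and variance $\kappa$. Conditioning on exactly $M$ rows multiplies failure probabilities by $O(\sqrt N)$. The hazard rate of $|S|^2$ lies between positive constants, so $s_j$ is a Lipschitz radial function of a standard complex Gaussian $\xi_j$.

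The law of $(s,w)$ is invariant under cyclic shifts of $s$, under modulations of $s$ accompanied by shifts of $w$, and under global phase rotations of $s$. Each operation acts on the iterates as it acts on $s$.

*2) Differences.* Let $\partial_kX=(X|_{w_k=1}-X|_{w_k=-\kappa})/(1+\kappa)$ and $|\partial X|^2=\sum_k|\partial_kX|^2$. Let $X^{(k)}=X\pm(1+\kappa)\partial_kX$ be the value with $w_k$ flipped. Then
$$\mathrm E\,w_kX=\kappa\,\mathrm E\,\partial_kX,\qquad \partial_k(XY)=X\partial_kY+Y^{(k)}\partial_kX.\tag{6}$$
Define $\operatorname{Lip}v=\|\nabla_\xi v\|+\|[\partial_1v,\dots,\partial_Nv]\|$, with operator norms. For entrywise operations,
$$\operatorname{Lip}\psi(v)\le C_\psi\big(1+\max_k\|\partial_kv\|\big)\operatorname{Lip}v,\tag{7}$$
$$\operatorname{Lip}(vv')\le C\big(\|v\|_\infty\operatorname{Lip}v'+\|v'\|_\infty\operatorname{Lip}v+\operatorname{Lip}v\operatorname{Lip}v'\big).\tag{8}$$
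Here $C_\psi$ depends on bounds for two derivatives of $\psi$. For (7), apply Schur's test to the Taylor remainders $O(|\partial_kv_j|^2)$. For (8), use (6) and submultiplicativity of the operator norm under entrywise products.

The Gaussian inequality of Maurey and Pisier [18] and the moment form of the Efron–Stein inequality [19, Theorem 2] give, for scalar $X$ and $p\ge2$,
$$\|X-\mathrm EX\|_{L^p}\le C\sqrt p\,\|\operatorname{Lip}X\|_{L^p}.\tag{9}$$

*3) Sizes.* A sequence is *slow* if it is at most $\exp((\log\log N)^C)$ for some $C$. We write $X\lesssim Y$, with $Y$ deterministic, if $\|X\|_{L^p}/Y$ is slow for every slow $p$, uniformly in all indices and controls. The letter $L$ denotes any variable $\lesssim1$.

This relation is preserved by products, by flipping one $w_k$, and by maxima over polynomially many indices. If $X\lesssim N^{-1/2}$, then $\Pr(|X|>N^{-1/3})\le2^{-p}$ for every slow $p$ and large $N$.

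Our inductions over $O(\ell)$ steps all have the form $X_{m+1}(p)\le C(p)(1+X_m(2p))$. Here $X_m(p)$ is a normalized $L^p$ bound, and $C(p)$ is slow for slow $p$ and independent of $m$. Such inductions preserve slowness.

### B. Flatness

Let $f_k=F^{\rm H}e_k$, with entries $f_{kj}$ of modulus $N^{-1/2}$. A *word* is a product of $O(\ell)$ factors that alternate between $W$ and matrices $D_t$. Call $v$ *flat* if $\|v\|_\infty+\|\hat v\|_\infty+\operatorname{Lip}v\lesssim N^{-1/2}$.

**Lemma 2.**

(a) The vectors $r^t/\sqrt N$, $h^t/\sqrt N$ and $q^t/\sqrt N$ are flat.

(b) For a nonempty word $\Pi$, the vector $\Pi v$ is flat in each of these cases:

- $v=r^t/\sqrt N$;
- $v\in\{e_j,ie_j\}$ and the rightmost factor is $W$;
- $v\in\{f_k,if_k\}$ and the rightmost factor is some $D_t$.

(c) Up to matrices of Frobenius norm $\lesssim1$, the matrices $[\partial_kq^t]_k$ and $[\partial_kh^t]_k$ are combinations, with bounded coefficients, of $O(\ell)$ matrices $[\Pi(\hat q_k^mf_k)]_k$. Each $\Pi$ is a word whose rightmost factor is some $D$. For $h^t$ it may also be the identity. In particular, $\sum_k|\partial_k\hat q^t_k|^2\lesssim1$.

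*Proof.* (a) We have $\|r^t\|\le C^{t+1}\|s\|$. Replacing $r^t$ by any $r$ changes $q^{t+1}$ by at most $C(1+\|r^t\|/\sqrt N)\|r-r^t\|$. So the Jacobians in $\xi$ are $\lesssim1$. The iterates are odd in $\xi$, and (9) for fixed $w$ bounds their entries in both domains. Next,
$$\partial_kr^t=W\partial_kq^t+(\hat q_k^t)^{(k)}f_k,\qquad \partial_kq^{t+1}=D_t\partial_kr^t+\Xi^t_k,\tag{10}$$
where $\Xi^t_{jk}=O(|\partial_kr_j^t|^2)-c_t(\partial_k\alpha_t)(r_j^t)^{(k)}$. The first identity and the Lipschitz bound give $\max_k\|\partial_kr^t\|\lesssim1$. Then (7) and its proof give $\operatorname{Lip}\alpha_t\le LN^{-1/2}\operatorname{Lip}r^t$ and $\|\Xi^t\|\le L\operatorname{Lip}r^t$. Hence $\operatorname{Lip}r^{t+1}+\operatorname{Lip}q^{t+1}\le L(1+\operatorname{Lip}r^t+\operatorname{Lip}q^t)$.

(b) Use induction on the length. Applying (8) in the time and frequency domains gives
$$\operatorname{Lip}(D_tv)\le L(\operatorname{Lip}v+\|v\|_\infty),\qquad \operatorname{Lip}(Wv)\le C(\operatorname{Lip}v+\|\hat v\|_\infty).$$
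So $\operatorname{Lip}(\Pi v)\lesssim N^{-1/2}$. By (9), only the mean of $\Pi v$ remains to be bounded. In the first case it vanishes by oddness.

In the other cases, note that $\mathrm E\Pi$ commutes with shifts, modulations and multiplication by $i$. It is therefore a complex scalar, which can be read from the average $2\times2$ diagonal block in either domain. For length one the scalar is zero, since $\mathrm EW=0$ and $D_t$ is symmetric and traceless.

If a longer word begins or ends with some $D$, removing those end factors leaves a shorter word $W\cdots W$. Its time-domain diagonal blocks are $\lesssim N^{-1/2}$ by induction. Otherwise $\Pi=W\Pi'W$, and the same argument applies to $\Pi'$ in the frequency domain.

(c) Solve (10) with $\Xi^t$ omitted and $(\hat q_k^t)^{(k)}$ replaced by $\hat q^t_k$. This gives the stated combinations. Their time-domain entries are $\lesssim N^{-1/2}$ by (b). For $q^t$, so are their frequency-domain entries.

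Let $X_t$ be the Frobenius error for $q^t$. The replacement adds at most $C\|(\partial_k\hat q_k^t)_k\|\le L(1+X_t)$. Also,
$$\|\Xi^t\|_F\le L+C\Big(\sum_{j,k}|\partial_kr^t_j|^4\Big)^{1/2}\le L(1+X_t),$$
because every entry of the error is $\lesssim1$ by (a). Thus $X_{t+1}\le L(1+X_t)$. ∎

### C. Gaussian Integration by Parts

Let $h$ be one iterate $h^t$, or a pair of them, and let $q$ be defined correspondingly. Put
$$\mathcal D_jX=\kappa\sum_kf_{kj}\hat q_k\,\partial_kX.$$
By symmetry, $\Sigma=\mathrm E\,h_jh_j^{\rm T}$ is circular and independent of $j$. Let $H\sim\mathcal N(0,\Sigma)$ be independent of $S$.

Below, $\psi(s,h)$ is smooth with derivatives of polynomial growth. Define
$$\psi^0(s)=\mathrm E\,\psi(s,H),\qquad G(s,h)=\int_0^1\mathrm E\,\nabla_h\psi\big(s,\eta h+\sqrt{1-\eta^2}H\big)\,d\eta.$$
Gaussian interpolation gives $\psi-\psi^0=h\cdot G-\operatorname{tr}(\Sigma\nabla_hG)$ and $\mathrm EG(S,H)=\mathrm E\nabla_h\psi(S,H)$. A subscript $j$ means evaluation at $(s_j,h_j)$.

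**Lemma 3.** There is a random vector $\epsilon$ with $\|\epsilon\|\lesssim1$ such that, for any real random variables $X_j$,
$$\mathrm E\sum_j(\psi_j-\psi^0_j)X_j=\mathrm E\sum_jG_j\cdot\mathcal D_jX_j+O\Big(\mathrm E\sum_j\big(\epsilon_j|X_j|+LN^{-1/2}|\partial X_j|\big)\Big).\tag{11}$$

*Proof.* Since $h_j=\sum_kw_kf_{kj}\hat q_k$, equation (6) and Lemma 2(c) give
$$\mathrm E\,h_jX=\mathrm E\,\mathcal D_jX+O\big(\mathrm E[\epsilon_j|X|+LN^{-1/2}|\partial X|]\big),\tag{12}$$
with $\epsilon_j=|\sum_kf_{kj}\partial_k\hat q_k|$. We claim that
$$\sum_j|\mathcal D_jh_j^{\rm T}-\Sigma|^2\lesssim1.\tag{13}$$

Insert Lemma 2(c) for $\partial_kh$. By Cauchy–Schwarz, its error contributes a vector of norm $\lesssim1$. Every other term is an inner product over $k$ of two vectors. One is $F\Pi^{\rm T}e$ with $e\in\{e_j,ie_j\}$. The other is a product of components of $f_{kj}\hat q_k$ and $\hat q^m_k$. Both have norm $\lesssim1$ and $\operatorname{Lip}\lesssim N^{-1/2}$. By (6) and (9), the inner product fluctuates by $\lesssim N^{-1/2}$. Finally, (12) with $X=h_j$ identifies the means and proves (13).

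Now apply (12) to $G_jX_j$. The product and chain rules for $\mathcal D_j$ have errors at most $LN^{-1/2}(|X_j|+|\partial X_j|)$, since $|\partial h_j|\lesssim1$. Using (13) and enlarging $\epsilon$ gives (11). ∎

Taking $X_j=1/N$ and using (9) gives $\langle\psi(s,h)\rangle-\mathrm E\psi(S,H)\lesssim N^{-1/2}$. Also $w_k^2=\kappa+(1-\kappa)w_k$. So (6) and Lemma 2(c) show that $\mathrm E(h^t)^{\rm H}h^m/N$ and $\kappa\,\mathrm E(q^t)^{\rm H}q^m/N$ differ by $\lesssim N^{-1/2}$. At undamped steps the *defect* therefore satisfies
$$\mathcal E_t:=\big(b_{t+1}-B(b_t,u_t,\theta),\ \alpha_t-A(b_t,a_t,\theta)\big)\lesssim N^{-1/2}.\tag{14}$$

For the undamped run with controls $u^\circ_t$ and $\theta=1$, and for fixed $t$, we also obtain
$$\mathrm E\|r^{t+1}-r^t\|^2/N\to\tau_t-\tau_{t+1}.\tag{15}$$
Indeed, suppose that in the Gaussian limit $r^{t-1}$ equals $r^t$ plus independent noise. Averaging $x_A^t$ over that noise gives a divergence-free function of $r^t$. For $t=0$ this is trivially true, since $x_A^0=0$. By the projection in Lemma 1, $q^t-q^{t+1}$ is then orthogonal to $q^{t+1}$. Hence $r^t$ equals $r^{t+1}$ plus independent noise, which continues the induction.

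## V. Contraction of the Linearized Iteration

**Proposition 1.** Let $\sqrt\rho<\beta<1$. There are $n_0$ and $\varepsilon>0$, independent of $T$, with the following property. Suppose that a short run and a time $t>T$ satisfy, for $t\le m\le t+n_0$,
$$\mathrm E\|r^m-r^t\|^2\le\varepsilon^2N,\qquad |(\mathrm Eb_m,u_m,\theta)-(b_\star,u_\star,1)|\le\varepsilon.$$
Then, for large $N$,
$$\Pr\big(\|J_{t+n_0-1}\cdots J_t\|>\beta^{n_0}/2\big)\le e^{-\log^{30}N}.$$

We argue along an arbitrary sequence of such runs and times, which gives uniformity.

### A. A Splitting of Random Vectors

Let $\|v\|_*^2=\mathrm E\|v\|^2$. A random vector or scalar is *tame* if $\|v\|_*$ and $\sum_k\|\partial_kv\|_*^2$ are slow, and each fixed moment of $\|v\|$ is at most the exponential of a slow sequence. It may depend on additional independent randomness. For tame variables and for numbers, $v\approx v'$ means $\|v-v'\|_*\le N^{-c}$ for some $c>0$.

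Hölder's inequality with a slow exponent shows that a multiplier $L$ preserves both the slow bounds and the relation $v\approx0$. Events of probability at most $2^{-p}$ for every slow $p$ can likewise be ignored.

Define complementary orthogonal projections by
$$\widehat{(Qv)}_k=\mathrm E_{w_k}\hat v_k,\qquad P=I-Q.$$
The matrix $W$ maps the range of $Q$ onto the range of $P$, and multiplies $\|\cdot\|_*$ by $\sqrt\kappa$ there.

By (6) and Lemma 2(a), tameness is preserved by $P$, $Q$, $W^{\pm1}$, $K_t$, $K_t^{\rm T}$, and entrywise multiplication by $\psi(s,h)$. It is also preserved by $v\mapsto\psi^{\rm H}v/\sqrt N$ and, for scalars, by $\chi\mapsto\chi\psi/\sqrt N$. The same holds with $q$ in place of $\psi$. Since $\|Pv\|_*^2=\kappa\,\mathrm E\sum_k|\partial_k\hat v_k|^2$, Lemma 2 gives
$$P(\chi q/\sqrt N)\approx0\quad\text{for every tame scalar }\chi.\tag{16}$$

In the next two lemmas, $h=Wq$ is one iterate, $z$ is tame with $Pz=0$, and
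$$v=Wz,\qquad \Gamma=q^{\rm H}z/\sqrt N.$$

**Lemma 4.** We have $\mathrm E\|v\|_\infty^2\approx0$. For every tame vector $X$,
$$\mathrm E\sum_jX_j\big(\mathcal D_j\bar v_j-\kappa\bar\Gamma/\sqrt N\big)\approx0,\qquad \mathrm E\sum_jX_j\mathcal D_jv_j\approx0.$$

*Proof.* The map $v\mapsto Y=(v_j|v_j|^2/\|v\|^2)_j$ is $C$-Lipschitz from $\ell^2$ to $\ell^1$. Thus $|\partial_k\hat Y_k|\le CN^{-1/2}\|\partial_kv\|$. As $\hat z_k$ does not depend on $w_k$,
$$\mathrm E\frac{\|v\|_4^4}{\|v\|^2}=\kappa\,\mathrm E\sum_k\hat z_k\cdot\partial_k\hat Y_k\approx0.$$
Cauchy–Schwarz gives the first claim. Next,
$$\mathcal D_j\bar v_j-\kappa\bar\Gamma/\sqrt N=\kappa\sum_{k\ne l}f_{kj}\bar f_{lj}\,\hat q_kw_l\,\overline{\partial_k\hat z_l}.$$
Multiply by $X_j$, sum over $j$, and apply (6) to $w_l$. The result is the expected inner product of $(\partial_k\hat z_l)_{k,l}$ with $\kappa^2$ times the array
$$\hat q_k^{(l)}\sum_jf_{kj}\bar f_{lj}\partial_lX_j+(\partial_l\hat q_k)\sum_jf_{kj}\bar f_{lj}X_j.$$
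By Parseval, the first term has squared Frobenius norm at most $LN^{-1}\sum_l\|\partial_lX\|^2$. The sums in the second term form a matrix with Frobenius norm $\|X\|$ and entries at most $\|X\|/\sqrt N$. By Lemma 2(b), (c), the second term has Frobenius norm at most $L\|X\|/\sqrt N$.

For $\mathcal D_jv_j$, the terms $k\ne l$ are treated identically. The remaining term is $\kappa\sum_kf_{kj}^2\hat q_k\hat z_k$. Its norm over $j$ is at most $L\|z\|/\sqrt N$, because $j\mapsto2j$ is at most two-to-one modulo $N$. ∎

**Lemma 5.** Let $\psi$ be odd in $(s,h)$. Let $\Theta$ be an even $2\times2$ matrix function of the same smoothness.

(a) If $\Gamma\approx0$, then $\sum_j\psi_jv_j/\sqrt N\approx0$.

(b) If $\mathrm E\nabla_h\psi(S,H)=0$, then $P(\chi\psi/\sqrt N)\approx0$ for every tame scalar $\chi$.

(c) If $\Gamma\approx0$ and $v'=Pv'$ is tame, then $\mathrm E\sum_jv_j'\cdot(\Theta_j-\mathrm E\Theta(S,H))v_j\approx0$.

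*Proof.* We work with real components. Apply (11) with $X_j=\chi v_j/\sqrt N$. Its error is $\approx0$, and so is the product-rule error in $\mathcal D_jX_j$.

The term containing $\mathcal D_j\chi$ is $\approx0$, since $\|(\mathcal D_j\chi)_j\|\le L|\partial\chi|$. The $\psi_j^0$ are independent and centered, so their DFT coefficients are $\lesssim1$. By (6), the term containing them is at most $\mathrm E[L\|z\||\partial\chi|]/\sqrt N$. Lemma 4 evaluates the remaining term, and $\langle G\rangle\approx\mathrm E\nabla_h\psi$. Hence
$$\Big|\mathrm E\,\chi\sum_j\psi_jv_j/\sqrt N\Big|\le C\,|\mathrm E\nabla_h\psi|\;\mathrm E|\chi\Gamma|+N^{-c}.$$
For (a), take $\chi$ to be the conjugate of the normalized sum. For (b), take $v=P(\chi\psi/\sqrt N)$.

For (c), apply (11) with $X_j=v_jv_j'$. The errors are $\approx0$, because $\sum_j\epsilon_j|X_j|\le\|\epsilon\|\|v\|_\infty\|v'\|$ and the others carry a factor $N^{-1/2}$. By Lemma 4, the main terms have the forms
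$$\mathrm E\,\Gamma\sum_jG_jv_j'/\sqrt N\qquad\text{and}\qquad \mathrm E\,\Gamma'\sum_jG_jv_j/\sqrt N,$$
where $\Gamma'$ is the overlap associated with $v'=Wz'$. The first is $\approx0$ by hypothesis. The second is $\approx0$ by (a), since $G$ is odd.

It remains to treat $\Theta^0_j-\mathrm E\Theta$. In the frequency domain this multiplier has entries $\lesssim N^{-1/2}$, and it does not depend on $w$. For $k\ne l$, with or without conjugation,
$$\mathrm E_w[w_kw_l\hat z_l\hat z_k']=\kappa^2\,\mathrm E_w[\partial_k\hat z_l\,\partial_l\hat z_k'].$$
Cauchy–Schwarz shows that these terms, and those with $k=l$, sum to $\approx0$. ∎

### B. Proof of Proposition 1

*1) One step.* Fix a time $m$ and omit it from the notation. For tame $z$ with $Pz=0$, put
$$\chi=\frac{q^{\rm H}z}{\sqrt N\,\mathrm E|q_1|^2},\qquad z^\perp=Q(z-\chi q/\sqrt N).$$
By (16), $z\approx z^\perp+\chi q/\sqrt N$ and $q^{\rm H}z^\perp/\sqrt N\approx0$. Lemma 5(a) removes the rank-one parts of $K$ and $K^{\rm T}$ on $Wz^\perp$. Consequently
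$$\begin{aligned}
KWz&\approx DWz^\perp+(\zeta_1\operatorname{Re}\chi+\zeta_2\operatorname{Im}\chi)/\sqrt N,\\
K^{\rm T}Wz&\approx DWz^\perp+(\zeta_3\operatorname{Re}\chi+\zeta_2\operatorname{Im}\chi)/\sqrt N.
\end{aligned}\tag{17}$$
Here $\alpha$ has been replaced by $A$, $b=\mathrm Eb_m$, and the $\zeta$'s are the entrywise functions
$$\zeta_1=DH-cR\,\mathrm E[\nabla\nu\cdot H],\qquad \zeta_2=D(iH),\qquad \zeta_3=DH-cb\nabla\nu.$$

Phase symmetry gives $\mathrm ED=0$ and $\mathrm ED^2=\frac12(\mathrm E\operatorname{tr}D^2)I$. By Lemma 5(c) and (5),
$$PDWz^\perp\approx0,\qquad \|DWz^\perp\|_*^2\approx(\rho+O(\varepsilon))\|z^\perp\|_*^2.\tag{18}$$

For complex $\eta$ near one, let $R_\eta=\theta S+\eta H$ and
$$\mathsf q_\eta=c\big(g_a(R_\eta)-A(|\eta|^2b,a,\theta)R_\eta\big)-\theta S.$$
Then $\mathrm E\nabla_H\mathsf q_\eta=0$ for every $\eta$. The functions $\zeta_1,\zeta_2$ are the two partial derivatives of $\mathsf q_\eta$ at $\eta=1$, so Lemma 5(b) applies to them. With (17) and (18), and then by duality, we get on tame vectors
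$$PKP\approx0,\qquad PK^{\rm T}P\approx0.\tag{19}$$

*2) The new overlap.* Write $\mathsf q=\mathsf q_1$. At the matched fixed point, $\mathrm E|\mathsf q|^2=b/\kappa$ and
$$\mathrm E\,\bar{\mathsf q}\zeta_1=\mathrm E\,\bar{\mathsf q}\zeta_3=\rho b/\kappa,\qquad \mathrm E\,\bar{\mathsf q}\zeta_2=i\rho'b/\kappa\quad\text{with }-\rho\le\rho'\le\rho.\tag{20}$$
To check this, note that the first two expectations are real by conjugation symmetry. The first follows by differentiating $\kappa\mathrm E|\mathsf q_\eta|^2=B(|\eta|^2b,a,c,1)$. For the second, Stein's identity gives
$$\mathrm E\,\mathsf q\cdot DH=\tfrac b2\mathrm E[\operatorname{tr}D^2+\mathsf q\cdot\nabla^2\mathsf q],$$
where the Laplacian $\nabla^2\mathsf q$ equals $2c\nabla\nu$ because $D$ is symmetric. For the third, Stein's identity gives $ib\,\mathrm E(|\partial_H\mathsf q|^2-|\partial_{\bar H}\mathsf q|^2)$. The two expected squares add up to $\rho/\kappa$.

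Now let $z'$ be $QK_mWz$ or $QK_m^{\rm T}Wz$. Decompose it relative to $q^{m+1}$ in the first case and $q^{m-1}$ in the second. By the hypothesis and (9), either vector is within $O(\varepsilon)\sqrt N$ of $\mathsf q(s,h^m)$.

By (16) and duality, $Q$ does not affect the new overlap. By Lemma 5(a), the overlap of $DWz^\perp$ with $\mathsf q(s,h^m)$ is $\approx0$. Thus (17), (18) and (20) give
$$\begin{aligned}
\|\chi'\|_*&\le\rho\|\chi\|_*+C\varepsilon\|z\|_*+o(1),\\
\|z'^\perp\|_*&\le\sqrt\rho\,\|z^\perp\|_*+C\|\chi\|_*+C\varepsilon\|z\|_*+o(1).
\end{aligned}$$
So $d$ consecutive steps of either kind multiply $\|\cdot\|_*$ by at most $C(d+1)\rho^{d/2}+O_d(\varepsilon)$, up to an additive $o(1)$.

*3) The product.* Put $V_m=K_mW$. The product in the proposition is
$$J=WV_{t+n_0-1}\cdots V_tW^{-1}.$$
Insert $P+Q$ on both sides of each $V_m$. Since $WQ=PWQ$, (19) gives $PV_mQ\approx0$. Only $n_0+2$ terms survive. Each consists of a string of factors $QV_mQ$, at most one factor $QV_mP$, and a string of factors $PV_mP$.

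The first string consists of steps of the first kind. By (19), $(PV_mP)^{\rm T}Wz\approx WQK_m^{\rm T}Wz$. So the adjoint of the second string consists of steps of the second kind. Choose $n_0$ large and then $\varepsilon$ small. With $\beta_0=\beta^{n_0}/4$, we obtain
$$\|Jv\|_*\le\beta_0\|v\|_*+o(1)\quad\text{for all tame }v.\tag{21}$$

*4) From random vectors to the operator norm.* Let $Y=J^{\rm T}J$, $p=\lceil\log^{31}N\rceil$, and $Z^2=\mathrm E\operatorname{tr}Y^{2p}+N\beta_0^{4p}$. Let $e$ be an independent uniform basis vector of $\mathbb R^{2N}$. We show that $v=\sqrt{2N}\,Y^pe/Z$ is tame. Only the bound on its differences needs proof.

For positive semidefinite matrices, expansion in their eigenbases gives
$$\|Y'^p-Y^p\|_F^2\le p^2\big(\|(Y'-Y)Y^{p-1}\|_F^2+\|(Y'-Y)Y'^{p-1}\|_F^2\big).$$
Each factor $X\in\{W,K_m,K_m^{\rm T}\}$ satisfies $\|\sum_k(\partial_kX)^{\rm T}\partial_kX\|\lesssim1$. For $W$ the sum is $I$. For $D_m$ the bound follows from $\operatorname{Lip}r^m\lesssim1$. The rank-one part has differences of norm $\lesssim N^{-1/2}$. By (6), $Y$ satisfies the same bound.

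A flip changes the law of $w$ by a bounded density. Hence
$$\sum_k\mathrm E\|\partial_kY^p\|_F^2\le p^2\,\mathrm E[L\operatorname{tr}Y^{2p-2}].$$
This is at most a slow multiple of $Z^2$, by Hölder's inequality and $\mathrm E\operatorname{tr}Y^{2p-2}\le CZ^2$.

Now (21) gives $\mathrm E\operatorname{tr}Y^{2p+1}\le2\beta_0^2Z^2$, that is,
$$\mathrm E\operatorname{tr}\big[Y^{2p}(Y-2\beta_0^2)\big]\le2N\beta_0^{4p+2}.$$
Eigenvalues below $2\beta_0^2$ contribute at least $-2N(2\beta_0^2)^{2p+1}$. Therefore $\Pr(\|Y\|\ge4\beta_0^2)\le CN4^{-p}$. ∎

## VI. Extension to Long Runs

Fix $\beta\in(\sqrt\rho,1)$ and put $\varepsilon_N=\beta^{\ell/2}$. This is smaller than every negative power of $\log N$.

**Proposition 2.** One can choose $T,\varepsilon_0,\varepsilon_1$, with $|u_t^\circ-u_\star|\le\varepsilon_1/2$ for $t\ge T$, so that the following holds with probability at least $1-e^{-\log^2N}$. It holds simultaneously for all admissible undamped runs and all times up to $\log^2N$.

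(a) $\|\partial r^t/\partial r^m\|\le C\beta^{t-m}$.

(b) $|\mathcal E_t|\le C\varepsilon_N$. Also, $\langle|g_{a_t}(r^t)-g_{\sigma^2}(s)|^2\rangle$ is within $C\varepsilon_N$ of its Gaussian value at $(b_t,a_t,\theta)$.

(c) Let $\varepsilon'\ge\varepsilon_N$. If the controls of two runs differ by at most $\varepsilon'$, their states at equal times differ by at most $\varepsilon'\log^{17}N$ in sup norm. For any two times that are at least $3\ell$, it suffices that $\theta$ and the last $2\ell$ controls differ by at most $\varepsilon'$.

(d) $|\partial\mathcal E_t/\partial\theta|+\sum_m|\partial\mathcal E_t/\partial u_m|=o(1)$, uniformly.

*Proof. 1) Forgetting.* Let $\Delta_0>0$ be small. Choose $\varepsilon_1$ small, then $T$ large, and then $\varepsilon_0$ small. By (9), (14) and (15), outside probability $e^{-\log^{30}N}$ we have $\|s\|\le C\sqrt N$, and all admissible controls satisfy
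$$\|\Phi(r^T,u_T)-r^T\|/\sqrt N+|b_T-b_\star|\le\Delta_0.$$
Let $\Omega_t$ be the event that this holds and that, in every admissible run, each product of $n_0$ consecutive factors among $J_{T+1},\dots,J_t$ has norm at most $\beta^{n_0}$.

For $d<t'-T$, let $r^{t'}_{[d]}$ be the final state of the undamped run that uses only the first $T$ controls and the last $d$ controls before time $t'$. On $\Omega_t$, for $T\le m\le t'\le t+1$,
$$\|\partial r^{t'}/\partial r^m\|\le C_1\beta^{t'-m},\qquad \|r^{t'}-r^{t'}_{[d]}\|\le C_1\beta^d\Delta_0\sqrt N,\tag{22}$$
where $C_1$ does not depend on $T$ or $\Delta_0$.

We prove (22) by induction on $t'$. The first bound holds as long as the preceding states stay within $\sqrt N$ of $r^T$. Moving $\omega$ to zero deletes $u_T$, and moves $r^{t'}$ by at most $C\beta^{t'-T}\Delta_0\sqrt N$. Repeated deletion gives the second bound. Its case $d=0$ keeps the states near $r^T$, which closes the induction.

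Take $\Delta_0$ small enough. If $\Pr(\Omega_t^c)\le1/N$, then (22) and one further Lipschitz step verify the hypotheses of Proposition 1 for every block of a short run that ends with $J_{t+1}$.

*2) Nets and localized concentration.* Suppose $\|s\|\le C\sqrt N$ and $t=O(\log^2N)$. The iterates and their first two derivatives in $s$ and the controls are then at most $e^{\log^5N}$. For larger $s$ the bounds gain at most a factor $(1+\|s\|/\sqrt N)^{\log^3N}$, and this region contributes $e^{-cN}$ to expectations.

A bound for fixed controls thus extends to all controls through a net of size $e^{C\log^8N}$, with additive error $1/N$. In particular, step 1 and Proposition 1 give $\Pr(\Omega_{4\ell}^c)\le e^{-\log^{29}N}$ by induction.

Suppose also that a scalar $X$ obeys these crude bounds, and that $|\nabla_\xi X|\le\Lambda$ on an event $\Omega$. Then
$$\Pr\big(|X-\mathrm E_\xi X|>\Lambda\log^{15}N+N^{-1}\big)\le e^{\log^6N}\big(\Pr(\Omega^c)+e^{-\log^{29}N}\big).\tag{23}$$
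To see this, follow [18] and integrate the derivative of $X$ along $\xi\cos\eta+\xi'\sin\eta$, with an independent copy $\xi'$. Position and velocity are independent. The part of the integral inside $\Omega$ is sub-Gaussian at scale $\Lambda$. Markov's inequality bounds the rest.

*3) From mean-square to entrywise closeness.* Consider a run ending at time $t$ and a short run, marked by tildes, ending at time $\tilde t$. Align their ends, and let $\Omega=\Omega_{\max(t,\tilde t)-1}$. Let $d=\lceil\ell/2\rceil$, or let $d=t=\tilde t$. Suppose that the last $d$ steps are undamped, with controls within $\varepsilon'\ge\varepsilon_N$. Suppose also that the corresponding states are within $C\varepsilon'\sqrt N$ on $\Omega$. We claim that
$$\Pr\big(\|r^t-\tilde r^{\tilde t}\|_\infty>\varepsilon'\log^{16}N\big)\le e^{\log^7N}\big(\Pr(\Omega^c)+e^{-\log^{29}N}\big).\tag{24}$$

The difference is odd in $\xi$. By (23), it suffices to bound the gradient of each coordinate by $C\varepsilon'$.

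The Jacobian of $r^t$ in $s$ is a sum of terms $\theta(\partial r^t/\partial r^m)(I-W)$, with a factor $\omega$ at the damped step. Terms older than $d$ steps contribute $O(\varepsilon_N)$. For the others, telescope the difference of the products, keeping the short run on the left. It is then enough to prove
$$\|(K_m-\tilde K_m)^{\rm T}v\|\le C\varepsilon'\beta^{t-m}+N^{-1/4},\qquad v=(\tilde J_{t-1}\cdots\tilde J_{m+1}W)^{\rm T}e,$$
for $e\in\{e_j,ie_j\}$. The rank-one parts of $K_m$ and $\tilde K_m$ differ by $O(\varepsilon')$ in norm. So only $D_m-\tilde D_m$ remains.

Let $v^0$ be $v$ with every $\tilde K$ replaced by $\tilde D$. By Lemma 2(b), $v^0$ is flat. Also $\|v-v^0\|\lesssim N^{-1/2}$, because the first rank-one factor that acts on $e$ has coefficient $e\cdot\Pi\tilde r/N\lesssim1/N$ for some word $\Pi$.

Put $X=\|(D_m-\tilde D_m)v^0\|$. On $\Omega$, flatness and (22) give $|\nabla_\xi X|\le LN^{-1/2}$. By shift invariance, $\mathrm E_\xi X^2$ does not depend on $j$. On $\Omega$, the average of $X^2$ over $j$ is at most
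$$C\beta^{2(t-m)}\|D_m-\tilde D_m\|_F^2/N+L/N\le C\varepsilon'^2\beta^{2(t-m)}+L/N.$$
Markov's inequality in $w$ bounds the contribution of the exceptional events to $\mathrm E_\xi X^2$. Applying (23) to $X$ gives the required bound, and (24) follows.

*4) Induction in time.* Let $t\ge4\ell$ and work on $\Omega_t$. Compare any run with the short run that keeps its first $T$ and last $2\ell$ controls. By (22) and (24), their last $n_0$ states up to time $t+1$ are $o(1)$ apart in sup norm. The corresponding Jacobians are therefore $o(1)$ apart in operator norm. Proposition 1 bounds the new block by $\beta^{n_0}/2+o(1)$. After the net,
$$\Pr(\Omega_{t+1}^c)\le e^{\log^9N}\big(\Pr(\Omega_t^c)+e^{-\log^{29}N}\big).$$
This remains below $e^{-\log^{28}N}$ for $O(\log^2N)$ steps, which proves (a).

Part (b) follows from Section IV-C for short runs, together with (22). For (c), part (a) and (22) give mean-square closeness of both runs to a common short run. Then apply (24) and a net.

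For (d), expand the derivative by the chain rule. By (a), the terms decay geometrically with the lag. At a fixed lag they are uniformly continuous functions of the controls and of the states in sup norm. By (c), changing one control by at most $\sqrt{\varepsilon_N}$ therefore changes the derivative by $o(1)$. By (b), the difference quotient over such an interval is $O(\sqrt{\varepsilon_N})$. So each derivative is $o(1)$, and geometric decay controls the sum. ∎

## VII. Closing the Variance Loop

We return to exactly $M$ rows and work on the event of Proposition 2. That event covers all admissible controls, including those generated by (4). While these stay admissible, $(b_t,a_t)$ follows $\Psi_\theta$ with error $O(\varepsilon_N)$ per step.

Given $(s,w)$, the entries of $x-g_{\sigma^2}(s)$ are independent and centered, with bounded variances. For $\theta=1$, Chebyshev's inequality and Proposition 2(b) therefore give, with probability tending to one,
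$$\|x^t-x\|^2/N=\mathrm E|g_{a_t}(R)-x|^2+o(1).\tag{25}$$
Here $R$ has parameter $b=b_t$, and the error is uniform over admissible times $t\le\log^2N$.

### A. Proof of Theorem 1

Take $\beta\in(\sqrt\rho,\beta_1)$. The matched orbit of $\Psi_1$ is exponentially stable. So for $t\le\log^2N$, the pair $(b_t,a_t)$ stays within $C\varepsilon_N$ of it and the controls stay admissible. Equation (25) gives the error formula for these times.

By Proposition 2(c), the states for $t_N\le t\le\log^2N$ lie within half the radius of a convex set
$$\mathcal T=\{(r,a):\|r-r^{t_N}\|_\infty+|a-a_{t_N}|\le\sqrt{\varepsilon_N}\}.$$

Use the norm $\|r\|/\sqrt N+|a|$, and propagate a unit tangent vector from time $t_N$ through (3)–(4). After $d$ steps, the perturbation of $r$ has two parts. One is the response at fixed controls, of size $O(\beta^d)$. The other is the response to the perturbed controls, which has geometrically decaying weights.

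By Proposition 2(a), (d), the perturbation of the defect is $O(\beta^d)+o(1)$ for each fixed $d$. So the perturbation of $(b,a)$ follows the linearization of $\Psi_1$, with a forcing term of that size. The whole tangent vector thus has norm at most
$$Cd^3\max(\beta,|\mu|)^d+o(1).$$
For a large fixed $d$, this is at most $\beta_1^d/2$.

The Jacobian of (3)–(4) varies by $o(1)$ over $\mathcal T$. By the mean value theorem, successive increments therefore contract by $\beta_1^d$ every $d$ steps while the states remain in $\mathcal T$. At time $\lfloor\log^2N\rfloor$ the increments are smaller than $N^{-10}$. Their later sum is too small to leave $\mathcal T$, so the contraction continues forever. This gives all three conclusions.

For the scheduled algorithm the controls are not perturbed, and the same proof applies without $\mu$. ∎

### B. Proof of Theorem 2

Let $t_*=\lfloor(\frac12+\epsilon)\log N/\log|\mu|\rfloor$, and let $\varepsilon_2>0$ be small. Run (3)–(4) on the data $\theta s$, where $|\theta-1|\le N^{-1/2}$. Let $\mathcal I$ be the set of $\theta$ for which $|a_t-\tau_t|\le\varepsilon_2$ for all $t\le t_*$.

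While this inequality holds, and for one further step, (5) and $\rho<1$ give
$$|b_t+\sigma^2-\tau_t|\le C\varepsilon_2^2+o(1),\qquad |u_t-u_t^\circ|\le C\varepsilon_2.\tag{26}$$
In particular, the controls are admissible.

*1) The set $\mathcal I$ is short.* For distinct $\theta,\theta'\in\mathcal I$, let $z_t=(z_t^b,z_t^a)$ be the difference quotient of $(b_t,a_t)$. Apply Proposition 2(d) along the segment between the two control sequences. With the derivatives of $\Psi$ taken on the matched orbit,
$$z_{t+1}=\Psi'z_t+\partial_\theta\Psi+O(\varepsilon_2)(1+|z_t|)+o(1)\big(1+\max_{m\le t}|z_m|\big).$$

Fix a small $\iota>0$. Choose $t_1$ so that $\Psi'$ is within $\iota$ of its limit from $t_1$ on, and so that $|\dot a_{t_1}|$ is a sufficiently large running maximum. If $\varepsilon_2\le\iota^2$ is small enough, $z_m$ is close to $(\dot b_m,\dot a_m)$ for $m\le t_1$. So at $t=t_1$,
$$|z_t^b|\le\iota|z_t^a|,\qquad |z_t^a|\ge\iota^{-2},\qquad \max_{m\le t}|z_m|\le2|z_t^a|.$$
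Since $\Psi'$ is triangular, these inequalities imply
$$|z_{t+1}^a|\ge(|\mu|-C\iota)|z_t^a|,\qquad |z_{t+1}^b|\le\iota(\rho+C\iota)|z_t^a|.$$
They therefore persist until $t_*$. But $|\theta-\theta'|\,|z^a_{t_*}|\le2\varepsilon_2$. For small $\iota$, it follows that $\mathcal I$ has diameter at most $N^{-1/2-c}$ for some $c>0$.

*2) The set $\mathcal I$ rarely contains one.* The Kullback–Leibler divergence between the laws of $\theta s$ and $s$ is $O(N(\theta-1)^2)$. This follows by conditioning on the support of $x$, which makes both vectors Gaussian. So $\Pr(\theta\in\mathcal I)=\Pr(1\in\mathcal I)+o(1)$, uniformly for $|\theta-1|\le N^{-1/2-c/2}$. Averaging over this interval and using step 1 gives $\Pr(1\in\mathcal I)\to0$.

*3) The error at the exit time.* Take $\theta=1$ and the first $t\le t_*$ with $|a_t-\tau_t|>\varepsilon_2$. Put $\tau=b_t+\sigma^2$. The inequality in Lemma 1 and $\rho<1$ give $\tau\ge\tau_t-o(1)$. By (26), $|a_t-\tau|\ge\varepsilon_2/2$. Hence
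$$\mathrm E|g_{a_t}(R)-x|^2=\operatorname{mmse}(\tau)+\mathrm E|g_{a_t}(R)-g_\tau(R)|^2\ge\operatorname{mmse}(\tau_t)+c\,\varepsilon_2^2-o(1).$$
Equation (25) completes the proof. ∎

## VIII. Examples

Let $\delta_\lambda=\sup_{\tau>0}\operatorname{mmse}(\tau)/\tau$. This is the threshold of the noiseless state evolution.

**Proposition 3.**

(a) If $\delta>\delta_\lambda$, then both $\rho$ and $\mu$ tend to $\kappa\lambda/(1-\lambda)<1$ as $\sigma\to0$. So Theorem 1 applies for all sufficiently small $\sigma>0$.

(b) Fix $\sigma>0$ and $\bar\delta>(1+\sigma^2)^2/2$, and let $\delta=\bar\delta\lambda$. As $\lambda\to0$,
$$\rho\to0,\qquad \mu\to\mu_0=-\frac{2\bar\delta}{(1+\sigma^2)^2}<-1.$$
Moreover, $(\dot a_t)$ is unbounded for all sufficiently small $\lambda$. So Theorem 2 applies.

*Proof.* Put $u=|R|^2/a$ in (2).

(a) We have $\varphi(\tau)\le\sigma^2/\delta+(1-c)\tau$ for some $c>0$, so $\tau_\star\to0$. Given $x=0$, the variable $u$ is standard exponential and $\pi\to0$ pointwise. Thus
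$$\mathrm E[\pi(1-\pi)(1+u)^2]=(1-\lambda)\,\mathrm E[\pi(1+u)^2\mid x=0]\to0.$$
By (2), $g_a'=\gamma\pi I+O(\pi(1-\pi)u)$ and $|a\,\partial_a\nu_a|\le Ca+C\pi(1-\pi)(1+u)^2$. Hence $A\to\lambda$, $\frac12\mathrm E\operatorname{tr}(g_a')^2\to\lambda$ and $a\,\partial_aA\to0$. This gives both limits. It also gives $\delta_\lambda\ge\lambda$, so the limit is below one.

(b) Let $\varsigma=\lim1/(\lambda\tau_0)=\bar\delta/(1+\sigma^2)$. We use the identity $\mathrm E[\pi\psi(u)]=\lambda\mathrm E[\psi(u)\mid x\ne0]$. Given $x\ne0$, the variable $u$ is exponential with mean $1/(1-\gamma)$, and again $\pi\to0$ pointwise.

Dominated convergence gives $\operatorname{mmse}(\tau)\to1$, uniformly on $[\tau_0/2,\tau_0]$. Hence $\tau_t/\tau_0\to1$ and $\gamma\to\varsigma/(1+\varsigma)$. These limits and those below are uniform in $t$.

The derivative of the log-density of $R$ in $\log\tau$ is $u-1+O(\pi(1+u))$. Its derivative in $\theta$ is $O((\pi+\lambda)(1+u))$. Therefore
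$$\frac{\tau\,\partial_bA}{\lambda}\to\mathrm E[(\gamma+\gamma^2u)(u-1)\mid x\ne0]=2\varsigma^2,$$
while $A=O(\lambda)$, $\partial_\theta A=o(\lambda)$ and $\mathrm E\operatorname{tr}D^2=o(\lambda)$. Since $\kappa\lambda\to1/\bar\delta$, we get $\varphi'\to0$. The $b$- and $a$-derivatives of the second component of $\Psi_1$ add up to $\varphi'$. They thus tend to $-\mu_0$ and $\mu_0$, respectively.

The same estimates give $\mathrm E|DS|^2\to0$. The projection in Lemma 1 has squared norm $1-\operatorname{mmse}/(1-A)\to0$. Differentiating $B$ now gives
$$\partial_\theta B=2\kappa(1+\sigma^2+o(1)).$$
So $\dot b_t/(2\tau_0)\to1$. Finally, put $Z_t=\dot a_t/(2\tau_0)-\mu_0/(\mu_0-1)$. Then
$$Z_{t+1}=(\mu_0+o(1))Z_t+o(1),\qquad Z_0=-\frac{\mu_0}{\mu_0-1}\ne0.$$
Since $|\mu_0|>1$, this sequence is unbounded for small $\lambda$. ∎

## IX. Conclusion and Discussions

For Bernoulli-Gaussian signals in positive noise, the state evolution of [1] describes the whole run of the algorithm on a partial DFT matrix when $\rho<1$ and $|\mu|<1$. This includes every sampling rate above the noiseless threshold, once the noise is small enough. A stable solution of the replica equation is not sufficient by itself. In the regime of Proposition 3(b), the algorithm's variance estimate drives it away from that solution.

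The results do not cover the noiseless model, the boundary cases $\rho=1$ and $|\mu|=1$, or the degenerate case of Theorem 2. That theorem bounds the first departure time only from above. A matching lower bound and the behavior after the departure remain open for the partial DFT matrix.
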